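\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\OO}{O}
\DeclareMathOperator{\Cost}{Cost}

\title{The Complexity of Minimizing a Nested Value-at-Risk}
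\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.85\linewidth}
\small
{\bf Abstract.}
Cr\'epey, Frikha, Louzi and Spence (2024) used adaptive refinement of inner Monte Carlo samples to lower the cost of computing a nested value-at-risk with accuracy $\eps$ from $\eps^{-5/2}$ to $\eps^{-2}$, up to logarithms.
We ask whether this gain survives when the value-at-risk is to be minimized over positions in $d$ hedging instruments.
When the loss distribution function has a Lipschitz gradient, we prove that the minimax simulation cost is of exact order $\eps^{-5/2}(1+(d-1)|\ln\eps|)$, with constants independent of $d$.
Thus no algorithm attains the canonical rate.
Adaptive refinement saves one logarithm if $d=1$, and at most a constant factor if $d\geq2$.
If the value-at-risk grows at least like a power $\kappa>2$ of the distance to its minimizer, refinement saves a further factor $\eps^{1/\kappa}$.
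Under quadratic growth, the cost is of exact order $\eps^{-2}$, against $\eps^{-5/2}$ without refinement.
Matching bounds are also given for other degrees of smoothness.
\medskip

\noindent{\bf Keywords.}
value-at-risk~; hedging~; nested Monte Carlo~; multilevel Monte Carlo~; adaptive sampling~; minimax complexity

\noindent{\bf MSC.}
Primary 65C05, 62C20; secondary 62L05, 90C15, 91G60
\end{minipage}
\end{center}

\section{Introduction}

The loss of a derivatives book at a risk horizon is a conditional expectation, so its value-at-risk (VaR) calls for two layers of simulation.
Giving all scenarios the same number of inner samples costs $\OO(\eps^{-3})$ for an accuracy $\eps$ (Gordy and Juneja \cite{GJ10}).
The multilevel stochastic approximation scheme of Cr\'epey, Frikha and Louzi \cite{CFL} costs $\OO(\eps^{-5/2})$.
Further progress comes from adaptive refinement, which spends inner samples on the scenarios whose loss lies near the threshold of interest.
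This idea is due to Broadie et al.~\cite{BDM11}.
Giles and Haji-Ali \cite{GH19} and Haji-Ali et al.~\cite{HST22} combine it with multilevel Monte Carlo \cite{Gil08} to estimate a loss probability at cost $\OO(\eps^{-2}|\ln\eps|^2)$.
Cr\'epey, Frikha, Louzi and Spence \cite{CFLS} center the refinement at the moving iterate of a stochastic approximation, and obtain the VaR at cost $\OO(\eps^{-2}|\ln\eps|^{5/2})$.
For one given portfolio, nesting therefore costs only logarithms.

A risk measure also serves to choose a portfolio, or a hedge for an existing one (Gaivoronski and Pflug \cite{GP05}, Bardou et al.~\cite{BFP16}).
It is natural to let the iterate of \cite{CFLS} carry the positions as well as the threshold, and to hope for the same complexity.
But the VaR is not convex in the positions, and a scenario that is far from the threshold for one hedge is close to it for another.
\\

In this article, we determine the simulation cost of minimizing a nested VaR over positions in $d$ instruments.
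For the regularity that corresponds to the Lipschitz densities of \cite{CFL,CFLS}, and with no assumption on the shape of the VaR, this cost is of exact order
\begin{equation}\label{eq:headline}
\eps^{-\frac52}\big(1+(d-1)|\ln\eps|\big).
\end{equation}
The lower bound holds for all sequential sampling rules, even with Gaussian inner noise and freely chosen scenarios.
The exponent $\frac52$, which \cite{CFLS} removes from the evaluation problem, is thus intrinsic to the minimization problem.
For $d\geq2$, the order \eqref{eq:headline} is attained with no adaptive refinement at all.

We also identify when refinement does help.
If the $\eps$-optimal hedges are confined to a ball of radius of order $\eps^{1/\kappa}$, with $\kappa>2$, then the optimal cost is \eqref{eq:headline} multiplied by that radius.
For $\kappa=2$, it is $\eps^{-2}$, with no logarithm.
Algorithms that do not refine keep the exponent $\frac52$ in all these cases.
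Table~\ref{tbl} gives the results for general smoothness.

The main difficulty is the factor $(d-1)|\ln\eps|$ in the lower bound.
A sequential algorithm can usually avoid the logarithm of a union bound by discarding poor candidates early, as in best arm identification \cite{EMM06,MT04}.
This does happen for $d=1$.
For $d\geq2$, we show that the hedges that look promising are scattered in such a way that scenarios cannot be aimed at them.
The proof applies a truncated second moment method (see e.g.~\cite{IS03}) to likelihood ratios that are each stopped at their own time.
It then uses the energy argument by which Kaufman \cite{Kau68} proves Marstrand's projection theorem.
\\

The closest earlier lower bounds concern the estimation of one number.
Lee and Valiant \cite{LV21} treat the proportion of coins with bias above a threshold, given a gap around it.
Wang et al.~\cite{WBHJT22} obtain the exponent $\frac52$ for a single quantile, over a class that constrains the density only within $\OO(\sqrt\eps)$ of it.
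In our class, each single quantile can be computed at nearly canonical cost, so the obstruction is a different one.
Nguyen \cite{Ngu26} finds iterated logarithms in the cost of estimating optimized convex dispersion measures.
On the algorithmic side, conditional stochastic optimization \cite{HCH20} deals with Lipschitz or smooth outer functions, which excludes the VaR.
The preintegration method of Xu and Wang \cite{XW26} concerns one loss probability, and requires cash flows that are differentiable and monotone in a risk factor.
We know of no earlier matching bounds for minimizing a nested VaR.
\\

Section~\ref{sec:pb} states the problem.
Section~\ref{sec:refine} builds a refinement strategy that serves a whole ball of hedges.
Section~\ref{sec:algo} derives the algorithms and their complexities, and Section~\ref{sec:lower} shows that these are optimal.
The proofs are in the appendices.

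\section{The Hedging Problem}\label{sec:pb}

\subsection{Setting}

Let $Y$ and $Z$ be independent, and let $X=\E[\varphi(Y,Z)|Y]$ be the loss of a book.
Let $U=U(Y)\in\R^d$ be the gains of $d$ hedging instruments, known once the scenario $Y$ is known.
Positions $w$ range over the closed Euclidean unit ball $W\subset\R^d$.
For a confidence level $\alpha\in(0,1)$, set
\begin{equation*}
F(w,\xi):=\PP(X-w\cdot U\leq\xi),\qquad
q(w):=\inf\{\xi:F(w,\xi)\geq\alpha\},\qquad
q_\star:=\inf_Wq.
\end{equation*}
A hedge $w$ is \emph{$\eps$-optimal} if $q(w)\leq q_\star+\eps$.
We fix $p\in(2,4]$, $s>0$, $\kappa\in[2,\infty]$ and $B\geq1$, and write
\begin{equation*}
m:=\lceil s\rceil,\qquad\beta:=\frac1{1+s}.
\end{equation*}

\begin{assumption}\label{asp}\
\begin{enumerate}[(i)]
\item\label{asp:mom}
Almost surely, $|U|\leq1$ and $\E[|\varphi(Y,Z)-X|^p|Y]\leq B^p$.
\item\label{asp:smooth}
On $W\times\R$, the derivatives of $F$ of orders $1,\dots,m$ are bounded by $B$ in operator norm, and the one of order $m$ is $(1+s-m)$-H\"older with constant $B$.
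\item\label{asp:pos}
For all $w\in W$, $|q(w)|\leq B$, and $\partial_\xi F(w,\xi)\geq1/B$ whenever $|\xi-q(w)|\leq1/B$.
\item\label{asp:growth}
If $\kappa<\infty$, then $q$ has a minimizer $w_\star$, and $q(w)-q_\star\geq|w-w_\star|^\kappa/B$ on $W$.
\end{enumerate}
\end{assumption}

\begin{remark}
The case $s=1$ corresponds to the Lipschitz densities of \cite{CFL,CFLS}.
The value $\kappa=\infty$ imposes nothing on the shape of $q$.
Since $|U|\leq1$, $q$ is $1$-Lipschitz, so a minimizer $w_\star$ exists in that case too.
\end{remark}

We treat two regimes: $\kappa>1+s$, and $\kappa=2\leq1+s$.
For $s\leq1$, they cover all $\kappa\in[2,\infty]$.

\subsection{Algorithms and Complexity}

An algorithm knows $\alpha,d,p,s,\kappa,B$.
At each step, it either draws a scenario $Y$ and observes $(Y,U)$, or picks a scenario $y$ drawn earlier and observes an inner sample $\varphi(y,Z)$, with a fresh and unobserved $Z$.
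Each step costs one unit, and other computations are free.
All decisions, including when to stop, may be randomized and may depend on the whole past.

We call an algorithm \emph{unrefined} if it treats the scenarios one after another, and announces the number of inner samples of each scenario before drawing it.
This number may be random and may depend on earlier results.
The nested and multilevel schemes of \cite{CFL} sample in this way, while the adaptive schemes of \cite{CFLS} do not.

Consider the algorithms that return an $\eps$-optimal hedge with probability at least $\frac34$ for every problem satisfying Assumption~\ref{asp}.
Let $\Cost(\eps)$ be the infimum of their worst-case expected costs, and $\Cost_{\rm un}(\eps)$ the infimum over the unrefined ones.

\begin{remark}
If $X$ could be sampled exactly, $\OO(d\eps^{-2})$ samples would suffice, by the uniform convergence of empirical measures over half-spaces.
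\end{remark}

The letters $c,C$ denote positive constants that may change from line to line.
They depend on $\alpha,p,s,\kappa,B$, and may depend on $d$ only when $\kappa<\infty$.
Constants written $c_d,C_d$ may always depend on $d$.
Statements involving $\eps$ hold for $\eps$ below a threshold that depends on all the parameters.

\section{Adaptive Refinement Strategy}\label{sec:refine}

Fix a threshold $\xi$, a center $w_0\in W$, a level $\ell\geq0$ with $h_\ell:=2^{-\ell}$, and a dyadic radius $r=2^{-J}\in[h_\ell,1]$.
We build an estimator that uses one scenario and serves all the hedges within $r$ of $w_0$.
Its three ingredients are known.
\\

\noindent\emph{Step~1. Smoothing.}\newline
As in Giles et al.~\cite{GNR15}, let $H$ be a smooth function, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with $\int x^jH'(x)\dd x=0$ for $1\leq j\leq m$. Set
\begin{equation*}
F_\ell(w,\xi):=\E\Big[H\Big(\frac{\xi+w\cdot U-X}{h_\ell}\Big)\Big]=\int F(w,\xi-h_\ell x)H'(x)\dd x.
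\end{equation*}
Taylor's formula in $\xi$ gives
\begin{equation}\label{eq:bias}
|F_\ell-F|\leq Ch_\ell^{1+s},\qquad|\nabla F_\ell-\nabla F|\leq Ch_\ell^s.
\end{equation}
Let $\Delta_0:=F_0$ and $\Delta_\ell:=F_\ell-F_{\ell-1}$ for $\ell\geq1$.
Then $\Delta_\ell(w,\xi)=\E[k((\xi+w\cdot U-X)/h_\ell)]$, where $k=H$ if $\ell=0$, and $k(x)=H(x)-H(x/2)$ otherwise.
In the latter case, $k$ vanishes outside $[-2,2]$.
\\

\noindent\emph{Step~2. Debiasing.}\newline
We use a randomized antithetic difference \cite{RG15,BG15}.
Let $\bar X_j$ be the mean of $2^j4^\ell$ inner samples.
For $j\geq1$, let $\bar X_j'$ and $\bar X_j''$ be the means of their two halves. Set
\begin{equation*}
D_0(t):=k\Big(\frac{t-\bar X_0}{h_\ell}\Big),\qquad
D_j(t):=k\Big(\frac{t-\bar X_j}{h_\ell}\Big)-\frac12k\Big(\frac{t-\bar X_j'}{h_\ell}\Big)-\frac12k\Big(\frac{t-\bar X_j''}{h_\ell}\Big).
\end{equation*}
Before drawing the scenario, draw an index $\mathsf j\geq0$ with probabilities $\varpi_j$ proportional to $2^{-j(p+2)/4}$.
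\\

\noindent\emph{Step~3. Screening.}\newline
We test the distance to the threshold as in \cite{GH19,CFLS}, but stop testing at the resolution $r$.
Russian roulette keeps the estimator unbiased; see \cite[Section~4]{Ngu26} for a similar device.
Fix $\nu\in(1,p-1)$ and start from the weight $\Omega=1$.
For $j=J,J-1,\dots,1$, average $j^24^{J-j}$ fresh inner samples.
Declare the scenario \emph{far} if this average differs from $\xi+w_0\cdot U$ by more than $2^jr$.
In that case, multiply $\Omega$ by $2^\nu$ with probability $2^{-\nu}$, and otherwise set $\Omega=0$ and stop.
Finally, set
\begin{equation*}
\widehat\Delta_\ell(w,\xi'):=\Omega\,\frac{D_{\mathsf j}(\xi'+w\cdot U)}{\varpi_{\mathsf j}},\qquad(w,\xi')\in W\times\R,
\end{equation*}
where $D_{\mathsf j}$ is computed from fresh inner samples, and only if $\Omega\neq0$.
For $r=1$, there is no test and the sampling is unrefined.

\begin{lemma}\label{lmm:level}
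Under Assumption~\ref{asp}, the expected cost of $\widehat\Delta_\ell$ is at most $Crh_\ell^{-2}$.
Let $w\in W$, with $|w-w_0|\leq r$ if $r<1$. Then, at the point $(w,\xi)$,
\begin{equation*}
\E[\widehat\Delta_\ell]=\Delta_\ell,\qquad
\E[\nabla\widehat\Delta_\ell]=\nabla\Delta_\ell,\qquad
\E\big[\widehat\Delta_\ell^2+h_\ell^2|\nabla\widehat\Delta_\ell|^2\big]\leq Ch_\ell.
\end{equation*}
\end{lemma}

\begin{remark}
The product of variance and cost is at most $Cr/h_\ell$.
For one hedge, we can take $r=h_\ell$, and all levels contribute equally, as in \cite{GH19}.
For a ball of hedges, the finest level dominates.
\end{remark}

\section{Adaptive Multilevel Minimization Algorithm}\label{sec:algo}

\subsection{Convergence Analysis}

\begin{proposition}\label{prp:tasks}
Suppose that Assumption~\ref{asp} holds.
Let $\delta,\pi\in(0,\frac12]$, $\xi\in\R$, $w_0\in W$, $r\in[0,1]$ and $W':=\{w\in W:|w-w_0|\leq r\}$.
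Each of the following tasks can be performed with failure probability at most $\pi$, within the stated expected cost.
\begin{enumerate}[(i)]
\item\label{t:eval}
Estimate $F(\cdot,\xi)$ within $\delta$ at all points of a finite set $\mathcal N\subset W'$:
\[C\delta^{-2}(r\delta^{-\beta}+|\ln\delta|^2)\ln(|\mathcal N|/\pi).\]
\item\label{t:max}
Find $w\in W$ such that $F(w,\xi)\geq\max_{W'}F(\cdot,\xi)-\delta$:
\[Cd\,\delta^{-2}(r\delta^{-\beta}+|\ln\delta|^2)|\ln(\delta\pi)|.\]
\item\label{t:max1}
The same task when $d=1$: $\ C\pi^{-1}\delta^{-2}(r\delta^{-\beta}+|\ln\delta|^{12})$.
\item\label{t:grad}
Estimate $\nabla F(w_0,\xi)$ within $\delta$: $\ C\pi^{-1}\delta^{-2-2/s}$.
\end{enumerate}
Unrefined algorithms perform (\ref{t:eval}) and (\ref{t:max}) with $r$ replaced by $1$ in the cost, and (\ref{t:grad}) at cost $C\pi^{-1}\delta^{-2-3/s}$.
\end{proposition}

For $\kappa>1+s$, Algorithm~\ref{alg} shrinks the range of thresholds and the ball of candidate hedges together.
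Sampling only where the remaining candidates disagree is a principle familiar from active learning \cite{BBL09}.
For $\kappa=2\leq1+s$, we use a variant based on gradients, described in Appendix~\ref{apx:upper}.

\begin{algorithm}[H]
\caption{Adaptive multilevel minimization of the VaR, $\kappa>1+s$}\label{alg}
\begin{algorithmic}[1]
\Require $\delta_k=2^{K-k}\eps/3$, where $K$ is the largest integer such that $\delta_0\leq1/(2B)$
\For{$k=0,\dots,K$}
\State $W_k\gets W$ and $\Xi_k\gets\delta_k\mathbb Z\cap[-B,B+1]$
\If{$k\geq1$}
\State $\Xi_k\gets\delta_k\mathbb Z\cap[\xi_{k-1}-6\delta_k,\xi_{k-1}+6\delta_k]$
\State \textbf{if} $\kappa<\infty$ and $6B\delta_k<1$ \textbf{then} $W_k\gets\{w\in W:|w-w_{k-1}|\leq(6B\delta_k)^{1/\kappa}\}$
\EndIf
\For{$\xi\in\Xi_k$}
\State Find $w^\xi$ with $F(w^\xi,\xi)\geq\max_{W_k}F(\cdot,\xi)-\delta_k/(2B)$
\State Estimate $F(w^\xi,\xi)$ within $\delta_k/(2B)$, and accept $\xi$ if the estimate is at least $\alpha$
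\EndFor
\State $\xi_k\gets$ the smallest accepted $\xi$ (any $\xi\in\Xi_k$ if there is none), and $w_k\gets w^{\xi_k}$
\EndFor
\State \Return $w_K$
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:upper}\
\begin{enumerate}[(i)]
\item If $\kappa>1+s$, then
\[
\Cost(\eps)\leq C\eps^{-2-\beta+\frac1\kappa}\big(1+(d-1)|\ln\eps|\big),\qquad
\Cost_{\rm un}(\eps)\leq Cd\,\eps^{-2-\beta}|\ln\eps|.
\]
\item If $\kappa=2\leq1+s$, then $\Cost(\eps)\leq C\eps^{-1-\frac1s}$ and $\Cost_{\rm un}(\eps)\leq C\eps^{-1-\frac3{2s}}$.
\end{enumerate}
\end{theorem}

\begin{remark}
In (i), the exponent does not depend on $d$, because each inner sample serves all the candidate hedges.
Running an adaptive scheme separately at each of the $\eps^{-\beta d}$ nodes needed to interpolate $q$ would cost $\eps^{-2-\beta d}$, up to logarithms.
\end{remark}

\section{Optimality}\label{sec:lower}

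The next theorem, our main result, shows that all four bounds of Theorem~\ref{thm:upper} are sharp.

\begin{theorem}\label{thm:lower}
There exists $B_0$, depending on $\alpha,s,\kappa$, and on $d$ only if $\kappa<\infty$, such that the following holds for $B\geq B_0$.
\begin{enumerate}[(i)]
\item If $\kappa>1+s$, then
\[
\Cost(\eps)\geq c\,\eps^{-2-\beta+\frac1\kappa}\big(1+(d-1)|\ln\eps|\big),\qquad
\Cost_{\rm un}(\eps)\geq cd\,\eps^{-2-\beta}|\ln\eps|.
\]
\item If $\kappa=2\leq1+s$, then $\Cost(\eps)\geq c\,\eps^{-1-\frac1s}$ and $\Cost_{\rm un}(\eps)\geq c\,\eps^{-1-\frac3{2s}}$.
\end{enumerate}
These bounds persist if $\varphi(Y,Z)-X$ is known to be standard Gaussian and independent of $Y$, and the law of $(Y,U)$ is known.
The bounds on $\Cost(\eps)$ persist if, in addition, the algorithm may request inner samples at scenarios of its own choice.
\end{theorem}

\begin{remark}
Here is the idea for $\kappa=\infty$.
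The scenarios are grouped into cells.
In each cell, $U$ equals some $u$, and $X$ lies in an interval $I$ of length $b\asymp\eps^\beta$.
A hidden sign, which takes about $b^{-2}$ inner samples to read, moves the loss within $I$.
The signs are slightly biased in the cells where $\theta\cdot u\in I$.
This makes a hidden hedge $\theta$ nearly optimal.

One cell is informative about the strip of hedges $\{\theta:\theta\cdot u\in I\}$.
To gain from adaptivity, an algorithm needs strips that carry an unusually large posterior mass.
We show that the projections $\theta\cdot u$ of a stopped version of the posterior have densities that are bounded in $L^2$, on average over $u$.
This rests on the finiteness of $\iint|\theta-\theta'|^{-1}\dd\theta\dd\theta'$ over a cube, which holds exactly when $d\geq2$.
\end{remark}

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
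\toprule
Shape of the VaR & All algorithms & Unrefined algorithms\\
\midrule
Arbitrary ($\kappa=\infty$)
& $\eps^{-2-\frac1{1+s}}(1+(d-1)|\ln\eps|)$ & $d\,\eps^{-2-\frac1{1+s}}|\ln\eps|$\\
$1+s<\kappa<\infty$
& $\eps^{-2-\frac1{1+s}+\frac1\kappa}(1+(d-1)|\ln\eps|)$ & $\eps^{-2-\frac1{1+s}}|\ln\eps|$\\
$\kappa=2\leq1+s$
& $\eps^{-1-\frac1s}$ & $\eps^{-1-\frac3{2s}}$\\
\bottomrule
\end{tabular}
\caption{Exact orders of the minimax cost as $\eps\downarrow0$, by Theorems~\ref{thm:upper} and~\ref{thm:lower}. In the first row, the constants do not depend on $d$.}
\label{tbl}
\end{table}

\section{Conclusion}

Adaptive refinement closes the gap between nested and exact simulation, up to logarithms, when one VaR is to be evaluated.
When the VaR is to be minimized and its shape is arbitrary, a polynomial gap remains for every algorithm and every finite degree of smoothness.
The polynomial benefit of refinement returns as the set of nearly optimal hedges shrinks.

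These are worst-case statements about the number of simulations, and we report no numerical experiments.
Our algorithms search a net whose size is exponential in $d$.
The lower bounds do not apply to methods that exploit the dependence of $\varphi$ on $Z$.
For $s>1$, the range $2<\kappa\leq1+s$ is not treated.

\appendix

\section{Proofs of the Convergence Results}

\begin{proof}[Proof of Lemma~\ref{lmm:level}]
Write $h=h_\ell$, $t=\xi+w\cdot U$ and $x=|t-X|/h$.
\\

\noindent\emph{Step~1. Debiasing.}\newline
Let $he_j$ be the largest distance to $X$ of the sample means that appear in $D_j$.
The Marcinkiewicz--Zygmund inequality gives $\E[e_j^p|Y]\leq C2^{-jp/2}$.
For $j\geq1$, the affine terms cancel in a Taylor expansion of $D_j$ around $X$.
Thus $|D_j(t)|\leq C(1\wedge e_j^2)$, and $D_j(t)^2\leq Ce_j^p$ since $p\leq4$.
Also $|D_0|\leq C$.
If $\ell\geq1$ and $x\geq4$, then $D_j(t)=0$ unless $e_j\geq x/2$.
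By Markov's inequality, for all $j\geq0$,
\begin{equation*}
\E[D_j(t)^2|Y]\leq C2^{-jp/2}(1+x)^{-p},
\end{equation*}
where the last factor is omitted if $\ell=0$.
Since $1<\frac{p+2}4<\frac p2$, both $\sum_j\varpi_j2^j$ and $\sum_j2^{-jp/2}/\varpi_j$ are finite.
Hence $D_{\mathsf j}/\varpi_{\mathsf j}$ takes at most $Ch^{-2}$ inner samples on average, and
\begin{equation}\label{eq:D}
\E\big[(D_{\mathsf j}(t)/\varpi_{\mathsf j})^2\big|Y\big]\leq C(1+x)^{-p},
\end{equation}
with the same convention.
Its conditional mean is the telescoping sum
\[
\sum_j\E[D_j(t)|Y]=\lim_j\E\big[k((t-\bar X_j)/h)\big|Y\big]=k((t-X)/h).
\]
The function $hD_j'$ is obtained from $D_j$ by replacing $k$ with $k'$, so the same statements hold for it.
\\

\noindent\emph{Step~2. Screening.}\newline
Let $z=|X-\xi-w_0\cdot U|/r$.
We may write $\Omega=\prod_{j=1}^J\omega_j$, where, given $Y$, the factors are independent, have mean $1$, and take values in $\{0,1,2^\nu\}$.
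By Chebyshev's inequality, the average in test $j$ is at distance at least $2^{j-1}r$ from $X$ with probability at most $4B^2j^{-2}$.
Therefore $\E[\omega_j^2|Y]\leq2^\nu$ in all cases, and
\begin{equation*}
\E[\omega_j^2|Y]\leq1+Cj^{-2}\ \text{ if }z\leq2^{j-1},\qquad
\PP(\omega_j\neq0|Y)\leq2^{-\nu}(1+Cj^{-2})\ \text{ if }z\geq2^{j+1}.
\end{equation*}
Taking products gives $\E[\Omega^2|Y]\leq C(1+z)^\nu$.
It also shows that, for $0\leq j\leq J$, the scenario survives the tests $J,\dots,j+1$ with conditional probability at most
\[
C\big(1\wedge(2^j/z)^\nu\big)+C2^{-\nu(J-j)}.
\]
The density of $z$ is at most $2Br$ and $\nu>1$, so the unconditional probability is at most $C2^jr$.
The expected cost is thus at most
\[
1+C\sum_{j=1}^J2^jr\cdot j^24^{-j}r^{-2}+Crh^{-2}\leq Crh^{-2},
\]
because $r\geq h$.
\\

\noindent\emph{Step~3. Conclusion.}\newline
Given $Y$, $\Omega$ has mean $1$ and is independent of $(\mathsf j,D_{\mathsf j})$.
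This gives the two expectations.
If $\ell=0$, then $r=1$ and $\Omega=1$, and \eqref{eq:D} concludes.
Otherwise, either $\Omega=1$, or $|w-w_0|\leq r$ and then $z\leq1+x$.
In both cases,
\[
\E[\widehat\Delta_\ell^2]\leq C\E[(1+x)^{\nu-p}]\leq Ch,
\]
since $p-\nu>1$ and the density of $x$ is at most $2Bh$.
The bound on the gradient follows in the same way, using $|(U,1)|\leq\sqrt2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:tasks}]
We use the allocation of \cite{Gil08}.
Suppose that level $\ell$ has variance at most $V_\ell$ and expected cost at most $C_\ell$.
Averaging $\lceil\eta^{-2}\sqrt{V_\ell/C_\ell}\sum_{\ell'}\sqrt{V_{\ell'}C_{\ell'}}\rceil$ independent copies at each level $\ell\leq L$ yields a total variance at most $\eta^2$, at expected cost at most
\begin{equation}\label{eq:mlmc}
\eta^{-2}\Big(\sum_{\ell\leq L}\sqrt{V_\ell C_\ell}\Big)^2+\sum_{\ell\leq L}C_\ell.
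\end{equation}
In (\ref{t:eval})--(\ref{t:max1}), we choose $L$ by \eqref{eq:bias} so that $|F_L-F|\leq\delta/4$ and $h_L\geq c\delta^\beta$.
\\

\noindent(\ref{t:eval})
At level $\ell$, take the smallest dyadic radius that is at least $r\vee h_\ell$.
By Lemma~\ref{lmm:level}, $V_\ell C_\ell\leq C(r/h_\ell+1)$.
With $\eta=\delta/4$, \eqref{eq:mlmc} is at most $C\delta^{-2}(r\delta^{-\beta}+|\ln\delta|^2)$.
The result is a random function which, at each fixed $w\in W'$, is within $\delta$ of $F(w,\xi)$ with probability at least $\frac34$.
Take the pointwise median of $\lceil8\ln(|\mathcal N|/\pi)\rceil$ independent copies, and apply Hoeffding's inequality and a union bound.
The unrefined version uses the radius $1$ at all levels.
\\

\noindent(\ref{t:max})
Apply (\ref{t:eval}) with accuracy $\delta/3$ on a $\delta/(3B)$-net of $W'$ with at most $(1+6B/\delta)^d$ points.
Return the point with the largest estimate.
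\\

\noindent(\ref{t:max1})
We use median elimination \cite{EMM06}, sharing the coarse levels between neighbors.
Let $I\subset[-1,1]$ be a closed dyadic interval of length $h_\ell$.
Apply Lemma~\ref{lmm:level} with a center in $I$ and the radius $h_\ell$.
For a smooth function $g$,
\[
\sup_Ig^2\leq2h_\ell^{-1}\int_Ig^2+2h_\ell\int_I(g')^2.
\]
Hence the error $g$ of the mean of $N$ copies of $\widehat\Delta_\ell(\cdot,\xi)$ satisfies $\E[\sup_Ig^2]\leq Ch_\ell/N$.
Making this at most $\eta^2$ costs $C(\eta^{-2}+h_\ell^{-1})$.

Let $\mathcal S_1$ be the set of dyadic intervals of length $h_L$ in $[-1,1]$ that meet $W'$.
The \emph{value} of such an interval is the maximum of $F_L(\cdot,\xi)$ on it.
In round $i\geq1$, for each $\ell\leq L$, estimate $\Delta_\ell(\cdot,\xi)$ afresh on each dyadic interval of length $h_\ell$ that contains a member of $\mathcal S_i$, with
\[
\eta=\frac{\delta\sqrt\pi}{64\,i^3(L+1-\ell)^2}.
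\]
Summing over $\ell$ gives an estimate of $F_L(\cdot,\xi)$ on each member of $\mathcal S_i$.
Call a member \emph{bad} if the uniform error on it exceeds $\delta/(8i^2)$.
Given the past, each member is bad with probability at most $\pi/(16i^2)$, by the Minkowski and Chebyshev inequalities.
If $\mathcal S_i$ has one member, return the maximizer of the estimate on it.
Otherwise, let $\mathcal S_{i+1}$ consist of the $\lceil|\mathcal S_i|/2\rceil$ members with the largest estimated values.

The best value drops by more than $\delta/(4i^2)$ in round $i$ only if a fixed best member is bad, or if at least half of the members are bad.
By Markov's inequality, this has probability at most $3\pi/(16i^2)$.
No independence between members is needed.
The same bounds hold for the point returned in the last round.
With probability at least $1-\pi$, the total loss is therefore at most $\delta/2$ for $F_L$, and at most $\delta$ for $F$.

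There are at most $L+2$ rounds.
Round $i$ uses at most $C(2^{-\max(i,L-\ell)}r/h_L+1)$ intervals at level $\ell$.
The expected cost is thus at most
\[
\frac C{\pi\delta^2}\sum_{i=1}^{L+2}\sum_{\ell=0}^Li^6(L+1-\ell)^4\Big(2^{-\max(i,L-\ell)}\frac r{h_L}+1\Big)
\leq\frac C{\pi\delta^2}\big(r\delta^{-\beta}+|\ln\delta|^{12}\big).
\]

\noindent(\ref{t:grad})
Choose $L$ so that $|\nabla F_L-\nabla F|\leq\delta/2$ and $h_L\geq c\delta^{1/s}$.
For $\nabla\widehat\Delta_\ell(w_0,\xi)$, we have $V_\ell\leq Ch_\ell^{-1}$.
Moreover, $C_\ell\leq Ch_\ell^{-1}$ with the radius $h_\ell$, and $C_\ell\leq Ch_\ell^{-2}$ with the radius $1$.
Apply \eqref{eq:mlmc} with $\eta^2=\pi\delta^2/4$, and Chebyshev's inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{apx:upper}

By Assumption~\ref{asp}(\ref{asp:pos}), for $0<\delta\leq1/B$,
\begin{equation}\label{eq:sep}
F(w,\xi)\leq\alpha-\frac\delta B\ \text{ if }\xi\leq q(w)-\delta,\qquad
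F(w,\xi)\geq\alpha+\frac\delta B\ \text{ if }\xi\geq q(w)+\delta.
\end{equation}

\noindent(i)
In Algorithm~\ref{alg}, $|\Xi_k|\leq C$.
Give each task of stage $k$ the failure probability $\pi_k=c2^{k-K}$, so that all tasks succeed with probability at least $\frac34$.
On this event, we show by induction that
\begin{equation}\label{eq:inv}
q(w_k)\leq q_\star+3\delta_k,\qquad|\xi_k-q_\star|\leq2\delta_k.
\end{equation}
First, $w_\star\in W_k$, and $\Xi_k$ contains a point of $[q_\star+\delta_k,q_\star+2\delta_k]$.
This is clear for $k=0$.
For $k\geq1$, it follows from \eqref{eq:inv} at rank $k-1$ and Assumption~\ref{asp}(\ref{asp:growth}).
By \eqref{eq:sep}, that point is accepted, so $\xi_k\leq q_\star+2\delta_k$.
Since $\xi_k$ is accepted, $F(w_k,\xi_k)\geq\alpha-\delta_k/(2B)$, and \eqref{eq:sep} gives $q_\star\leq q(w_k)\leq\xi_k+\delta_k$.
This proves \eqref{eq:inv}.
In particular, $w_K$ is $\eps$-optimal.

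The radius of $W_k$ is at most $C\delta_k^{1/\kappa}$.
As $1/\kappa<\beta$, the term $\delta_k^{1/\kappa-\beta}$ dominates every fixed power of $|\ln\delta_k|$.
By Proposition~\ref{prp:tasks}(\ref{t:eval}) with $r=0$, and (\ref{t:max}), stage $k$ costs at most $Cd\,\delta_k^{-2-\beta+1/\kappa}|\ln\eps|$.
Without refinement, it costs at most $Cd\,\delta_k^{-2-\beta}|\ln\eps|$.
For $d=1$, Proposition~\ref{prp:tasks}(\ref{t:max1}) gives the bound $C2^{K-k}\delta_k^{-2-\beta+1/\kappa}$.
Each of these bounds grows geometrically in $k$, so the last stage dominates.
\\

\noindent(ii)
Since $s\geq1$, $\nabla F$ is Lipschitz, and hence so is
\[
\nabla q(w)=-\frac{\nabla_wF}{\partial_\xi F}\big(w,q(w)\big).
\]
Let $\delta$ be small.
By \eqref{eq:sep}, a bisection on $[-B,B]$ with $\OO(|\ln\delta|)$ estimates of $F(w,\cdot)$, each within $\delta/(2B)$, finds $q(w)$ within $2\delta$.
By Proposition~\ref{prp:tasks}(\ref{t:eval}), this costs at most $C\pi^{-1}\delta^{-2-\beta}|\ln\delta|^2$ for a failure probability $\pi$, even without refinement.
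Note that $\beta<2/s$.
Applying Proposition~\ref{prp:tasks}(\ref{t:grad}) at the point found, we obtain $\nabla q(w)$ within $C\delta$, with failure probability at most $2\pi$.
The cost is at most $C\pi^{-1}\delta^{-2-2/s}$, or $C\pi^{-1}\delta^{-2-3/s}$ without refinement.

Let $r_k=2^{-k}$, let $K$ be minimal with $r_K^2\leq\eps$, and let $\eta>0$ be a small constant.
Start from $w_0=0$.
At stage $k\leq K$, let $W_k=\{w\in W:|w-w_k|\leq r_k\}$.
Estimate $\nabla q$ within $\eta r_k$ on an $\eta r_k$-net of $W_k$, which can be taken of bounded cardinality, with overall failure probability at most $2^{k-K}/8$.
Extending from the nearest net point gives $\nabla q$ within $C\eta r_k$ on $W_k$.
Integrating along segments from $w_k$ gives $q-q(w_k)$ within $C\eta r_k^2$ on $W_k$.
Let $w_{k+1}$ minimize this approximation up to $\eta r_k^2$.

Suppose that the estimates succeed and that $w_\star\in W_k$.
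For $\eta$ small enough, $q(w_{k+1})-q_\star\leq r_k^2/(4B)$.
Then $w_\star\in W_{k+1}$, by Assumption~\ref{asp}(\ref{asp:growth}).
Thus $w_{K+1}$ is $\eps$-optimal with probability at least $\frac34$.
The cost is at most $C\sum_k2^{K-k}r_k^{-2-2/s}\leq C\eps^{-1-1/s}$.
Without refinement, it is likewise at most $C\eps^{-1-3/(2s)}$.
\qed

\section{Proof of Theorem~\ref{thm:lower}}

Consider an algorithm that succeeds with probability at least $\frac34$, at expected cost at most $N$, on every problem satisfying Assumption~\ref{asp}.
Abort it as soon as its cost, including any announced samples, would exceed $N':=8N$.
By Markov's inequality, it still succeeds with probability at least $\frac58$ on these problems.
Its cost is now at most $N'$ on any problem.

\subsection{A Family of Problems}

Let $c_0=(\alpha\wedge(1-\alpha))/6$.
Let $\Phi$ be a smooth cdf with compactly supported pdf, such that $\Phi(x)=\alpha+c_0x$ on $[-5,5]$.
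Let $\chi$ be smooth, equal to $1$ on $[-4,4]$ and supported in $[-5,5]$.
Set $\rho=\eps^{1/\kappa}$, so that $\rho=1$ if $\kappa=\infty$, and
\begin{equation*}
G_0:=\Phi-c_1\chi\psi,\qquad
\psi(x):=\begin{cases}
0&\text{if $\kappa=\infty$,}\\
\big((|x|-2\rho)^+\big)^\kappa&\text{if $1+s<\kappa<\infty$,}\\
x^2&\text{if $\kappa=2\leq1+s$.}
\end{cases}
\end{equation*}
The constant $c_1>0$ is independent of $\eps$, and small enough that $|G_0'-c_0|\leq c_0/2$ on $[-5,5]$.
Then $G_0$ is a cdf with $G_0(0)=\alpha$.
It has the smoothness required in Assumption~\ref{asp}(\ref{asp:smooth}), uniformly in $\eps$.

In all the problems below, $Y=(\iota,V)$, where $\iota$ is uniform on a finite set and $V$ is independent and uniform on $(0,1)$. We take
\begin{equation*}
U=u_\iota,\qquad\varphi(Y,Z)=G_\iota^{-1}(V)+Z,\qquad Z\sim\mathcal N(0,1).
\end{equation*}
Here $|u_\iota|\leq1$.
Each cdf $G_\iota$ equals $G_0$ outside $[-3,3]$, and satisfies $|G_\iota'-G_0'|\leq c_0/4$ and $|G_\iota-G_0|\leq c_0/4$.
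It follows that $G_\iota(-1)<\alpha<G_\iota(1)$, so $|q|\leq2$.
Also $c_0/4\leq\partial_\xi F\leq2c_0$ for $|\xi|\leq4$.
Assumptions~\ref{asp}(\ref{asp:mom}) and~(\ref{asp:pos}) therefore hold for large $B$.
Moreover, $\Psi:=F(\cdot,q_\star)$ has maximum $\alpha$, attained exactly at the minimizers of $q$, and
\begin{equation}\label{eq:Psi}
q(w)-q_\star\geq\frac{\max\Psi-\Psi(w)}{2c_0},\qquad w\in W.
\end{equation}

\subsection{Planting a Hedge}

Until Section~\ref{apx:quad}, we suppose that $\kappa>1+s$.
Fix a smooth nonzero $\Lambda:\R\to[0,1]$ supported in $(-\frac12,\frac12)$, and $\gamma>0$ with $2\gamma\|\Lambda'\|_\infty\leq c_0/4$. Let
\[
A(x):=\int\Lambda(y)\Lambda(x+y)\dd y,\qquad A_0:=A(0).
\]
Then $A$ is supported in $[-1,1]$, $0\leq A(x)<A_0$ for $x\neq0$, and $A''(0)<0$.
Define $\eps_1$, $b$, $a$ and $R$ by
\begin{equation}\label{eq:scales}
\eps_1:=\frac{8c_0}{A_0}\eps=\gamma b^{1+s},\qquad a:=b^s,\qquad R:=\frac\rho b.
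\end{equation}
Thus $ab\asymp\eps$, $R\asymp\eps^{-\beta+1/\kappa}$ and $\ln R\asymp|\ln\eps|$. Let
\[
\mathcal B:=\prod_{k=1}^d\Big[\frac{l_k}2,l_k\Big],\qquad
l_k=\frac12\ \text{ for }k\leq2,\qquad l_k=\frac1{2\sqrt d}\ \text{ for }k\geq3.
\]
This box lies in the ball of radius $\sqrt3/2$.
Let $n:=\lceil C_\star d\,a^{-2}|\ln\eps|\rceil$, where $C_\star$ is fixed in Lemma~\ref{lmm:plant}.

The \emph{design} consists of independent $u_1,\dots,u_n$, uniform on $\mathcal B$, and $\tau_1,\dots,\tau_n$, uniform on $[0,1]$.
A \emph{cell} is a pair $\mathsf c=(i,j)$ with $1\leq i\leq n$ and $j\in\mathbb Z$, $|j|\leq2/b$.
It carries the interval $I_{\mathsf c}:=b[\tau_i+j-\frac12,\tau_i+j+\frac12)$ and a sign $\sigma_{\mathsf c}\in\{-1,1\}$.
A design and a choice of signs define a problem as follows.
The label $\iota$ ranges over $\{\pm1,\dots,\pm n\}$ and, for $i\geq1$,
\begin{equation*}
G_i(x):=G_0(x)+2\gamma b\sum_j\sigma_{(i,j)}\Lambda\Big(\frac xb-\tau_i-j\Big),\qquad
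G_{-i}:=G_0,\qquad u_{-i}:=-u_i.
\end{equation*}

For $\theta\in\rho\mathcal B$ and $\mathsf c=(i,j)$, write $\mathsf c\sim\theta$ if $\theta\cdot u_i\in I_{\mathsf c}$.
There are exactly $n$ such cells.
Let $g_{\mathsf c}(\theta):=\Lambda(\theta\cdot u_i/b-\tau_i-j)\in[0,1]$, which vanishes unless $\mathsf c\sim\theta$.
Under $\PP_\theta$, we draw the design, then independent signs with means $ag_{\mathsf c}(\theta)$, and then run the algorithm on the resulting problem.
Under $\PP_0$, the signs are fair instead.

\begin{lemma}\label{lmm:plant}
There exist constants $C_\star$ and $B_0$, independent of $d$ if $\kappa=\infty$, and a constant $\varrho_d$, such that the following holds with $\PP_\theta$-probability tending to $1$, uniformly in $\theta\in\rho\mathcal B$.
The problem satisfies Assumption~\ref{asp} with $B=B_0$, and every $\eps$-optimal hedge is within $\varrho_db$ of $\theta$.
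\end{lemma}

\begin{proof}
We have $F=F^\circ+\eps_1\Gamma$, where
\begin{equation*}
F^\circ(w,\xi):=\frac1{2n}\sum_\iota G_0(\xi+w\cdot u_\iota),\qquad
\Gamma(w,\xi):=\frac1{an}\sum_{i=1}^n\sum_j\sigma_{(i,j)}\Lambda\Big(\frac{\xi+w\cdot u_i}b-\tau_i-j\Big).
\end{equation*}
Since $u_{-i}=-u_i$, for $|\xi|\leq3$,
\begin{equation}\label{eq:Fcirc}
F^\circ(w,\xi)=\alpha+c_0\xi-c_1\Pi(w,\xi),\qquad
\Pi(w,\xi):=\frac1{2n}\sum_\iota\psi(\xi+w\cdot u_\iota)\geq0.
\end{equation}
Note that $\Pi(w,\xi)=0$ if $|w|+|\xi|\leq2\rho$.
\\

\noindent\emph{Step~1. Concentration and smoothness.}\newline
Averaging over the signs, and then over $\tau_i$ and $u_i$, gives
\[
\bar\Gamma(w,\xi):=\E_\theta[\Gamma(w,\xi)]=\E\Big[A\Big(\frac{\xi+(w-\theta)\cdot u_1}b\Big)\Big].
\]
Fix $\eta\in(0,A_0/10]$.
We take $\eta=A_0/10$ if $\kappa=\infty$, and choose it in Step~3 otherwise.
Let $0\leq k\leq m+1$, and let $e_1,\dots,e_k$ be unit vectors of $\R^{d+1}$.
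Then $b^k\nabla^k\Gamma(w,\xi)[e_1,\dots,e_k]$ is the mean of $n$ i.i.d.~variables bounded by $C/a$.
By Hoeffding's inequality, it deviates from its expectation by more than $\eta/2$ with probability at most $2\exp(-c\eta^2a^2n)$.
It vanishes for $|\xi|\geq4$, and it is Lipschitz in $(w,\xi,e_1,\dots,e_k)$ with constant $C/(ab)$.
Take a union bound over a net of at most $(C/(\eta\eps))^{(m+2)(d+1)}$ points.
If $C_\star$ is a large enough multiple of $\eta^{-2}$, then, with probability tending to $1$,
\begin{equation}\label{eq:conc}
b^k\|\nabla^k(\Gamma-\bar\Gamma)\|\leq\eta\quad\text{on }W\times\R,\qquad0\leq k\leq m+1.
\end{equation}
By the law of large numbers, also $\frac1n\sum_{i=1}^nu_iu_i^\top\succeq\frac12\E[u_1u_1^\top]\succ0$ with probability tending to $1$.
We work on these two events.
By \eqref{eq:conc}, $\|\nabla^k(\eps_1\Gamma)\|\leq Cb^{1+s-k}$ for $k\leq m+1$.
Use this with $k=m+1$ at distances below $b$, and with $k=m$ at larger distances.
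This gives the H\"older bound in Assumption~\ref{asp}(\ref{asp:smooth}), and the other bounds there are immediate.
\\

\noindent\emph{Step~2. Location of the $\eps$-optimal hedges.}\newline
By \eqref{eq:Fcirc} and \eqref{eq:conc}, $F(\theta,0)\geq\alpha$, and $F(w,\xi)\leq\alpha+c_0\xi+2A_0\eps_1$ for $|\xi|\leq3$.
Hence $|q_\star|\leq C\eps$, which is negligible compared to $b$.
In the variable $v=(w-\theta)/b$, the function $\Gamma(\cdot,q_\star)$ is therefore within $2\eta$ of
\[
\mathcal A(v):=\E[A(v\cdot u_1)],
\]
and so are its first two derivatives.
We have $\mathcal A(0)=A_0$.
For some $\varrho_d$ and all $|v|\geq\varrho_d$, we have $\mathcal A(v)\leq A_0\PP(|v\cdot u_1|\leq1)\leq A_0/10$.
Since $\Pi(\theta,q_\star)=0$, it follows that
\[
\Psi(\theta)-\Psi(w)\geq\tfrac12A_0\eps_1+c_1\Pi(w,q_\star)\qquad\text{if }|w-\theta|\geq\varrho_db.
\]
By \eqref{eq:Psi} and \eqref{eq:scales},
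\begin{equation}\label{eq:far}
q(w)-q_\star\geq2\eps+c\,\Pi(w,q_\star)\qquad\text{if }|w-\theta|\geq\varrho_db.
\end{equation}
This proves the lemma for $\kappa=\infty$.
\\

\noindent\emph{Step~3. Growth when $\kappa<\infty$.}\newline
The function $\mathcal A$ has its only maximum at $0$, with Hessian $A''(0)\E[u_1u_1^\top]\prec0$.
So it is strongly concave near $0$, and stays below $A_0$ by a fixed amount away from $0$.
For $\eta$ small enough, depending on $d$, both properties pass to the perturbed function of Step~2.
On the ball $|w-\theta|\leq\varrho_db$, which contains $w_\star$, we have $\Pi(\cdot,q_\star)=0$ and $|w-w_\star|\leq\rho$.
There, by \eqref{eq:Psi}, $\kappa\geq2$ and $\rho^\kappa=\eps$,
\[
q(w)-q_\star\geq c\eps\frac{|w-w_\star|^2}{b^2}\geq c\eps\frac{|w-w_\star|^\kappa}{\rho^\kappa}=c|w-w_\star|^\kappa.
\]
Outside this ball, Minkowski's inequality and $|q_\star|\leq\rho$ give
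\[
\Pi(w,q_\star)^{1/\kappa}+3\rho\geq\Big(\frac1n\sum_{i=1}^n|w\cdot u_i|^\kappa\Big)^{1/\kappa}\geq\Big(\frac1n\sum_{i=1}^n|w\cdot u_i|^2\Big)^{1/2}\geq c|w|.
\]
As $|w_\star|\leq2\rho$, we get $|w-w_\star|^\kappa\leq C(\Pi(w,q_\star)+\eps)$.
Now \eqref{eq:far} yields Assumption~\ref{asp}(\ref{asp:growth}).
\end{proof}

\subsection{Stopped Likelihood Ratios}

We give the design to the algorithm and let it choose its scenarios.
Consider a scenario $(i,V)$ with $G_0^{-1}(V)\in I_{\mathsf c}$ for a cell $\mathsf c=(i,j)$.
We say that it \emph{belongs} to $\mathsf c$.
Since $G_i=G_0$ at the endpoints of $I_{\mathsf c}$, its loss lies in $I_{\mathsf c}$, and equals $x+\zeta b\sigma_{\mathsf c}$ for known numbers $x$ and $|\zeta|\leq\frac12$.
The loss in a scenario that belongs to no cell is known.

A \emph{probe} of $\mathsf c$ is an observation $O=b\sigma_{\mathsf c}+Z$, with a fresh standard Gaussian $Z$.
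One probe simulates one inner sample, as $x+\zeta O+\sqrt{1-\zeta^2}Z'$, with $Z'$ another standard Gaussian.
We help the algorithm further: with $N_0:=\lceil b^{-2}\rceil$, the $N_0$-th probe of a cell returns $\sigma_{\mathsf c}$ itself.
That cell then needs no more probes.

Let $\cF_t$ be generated by the design, all the auxiliary randomness, including the scenario draws, and the first $t$ probes.
The total number of probes is a stopping time $T\leq N'$.
Let $N_0\lambda_{\mathsf c}(t)$ be the number of probes of $\mathsf c$ up to time $t$. Then
\begin{equation}\label{eq:budget}
0\leq\lambda_{\mathsf c}\leq1,\qquad\sum_{\mathsf c}\lambda_{\mathsf c}(T)\leq\frac{N'}{N_0}.
\end{equation}
The \emph{effort} spent on $\theta$ is $\cE_\theta(t):=\sum_{\mathsf c\sim\theta}\lambda_{\mathsf c}(t)$.

Under $\PP_0$, given $\cF_t$, the signs are independent, because the likelihood of the probes factorizes over the cells.
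Let $\mu_{\mathsf c}(t)$ be their conditional means.
The density of $\PP_\theta$ with respect to $\PP_0$ on $\cF_t$ is the martingale
\[
\cL_\theta(t)=\E_0\Big[\prod_{\mathsf c}\big(1+ag_{\mathsf c}(\theta)\sigma_{\mathsf c}\big)\Big|\cF_t\Big]=\prod_{\mathsf c}\big(1+ag_{\mathsf c}(\theta)\mu_{\mathsf c}(t)\big).
\]
For a threshold $\mathsf e>0$, set
\[
T_\theta:=T\wedge\inf\{t:\cE_\theta(t)\geq\mathsf e\},\qquad\widetilde\cL_\theta:=\cL_\theta(T_\theta).
\]
Let $n_{\theta\theta'}$ be the number of cells with both $\mathsf c\sim\theta$ and $\mathsf c\sim\theta'$.
It is $\cF_0$-measurable.

\begin{lemma}\label{lmm:lik}
For all $\theta,\theta'\in\rho\mathcal B$,
\[
\E_0[\widetilde\cL_\theta^2]\leq\e^{20a^2(\mathsf e+1)},\qquad
\E_0[\widetilde\cL_\theta\widetilde\cL_{\theta'}|\cF_0]\leq\e^{a^2n_{\theta\theta'}}.
\]
\end{lemma}

\begin{proof}
Until $\sigma_{\mathsf c}$ is revealed, $\mu_{\mathsf c}=\tanh(bS_{\mathsf c})$, where $S_{\mathsf c}$ is the sum of the probes of $\mathsf c$.
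Since $\tanh$ is $1$-Lipschitz, an ordinary probe changes $\mu_{\mathsf c}$ by a centered increment of conditional variance at most $b^2(1+b^2)\leq4/N_0$.
For a revealing probe, the variance is at most $1$.
Let $\mathcal V(t)$ be the sum of these conditional variances over the probes of cells $\mathsf c\sim\theta$ up to time $t$.
It is predictable, and $\mathcal V\leq5\cE_\theta$.
Each probe changes one factor of $\cL_\theta$, and each factor is at least $\frac12$. Hence
\[
\E_0[\cL_\theta(t+1)^2|\cF_t]\leq\cL_\theta(t)^2\big(1+4a^2(\mathcal V(t+1)-\mathcal V(t))\big).
\]
So $\cL_\theta^2\exp(-4a^2\mathcal V)$ is a supermartingale.
The first bound follows, because $\cE_\theta(T_\theta)\leq\mathsf e+1$.

For the second bound, optional stopping allows us to replace both $T_\theta$ and $T_{\theta'}$ by their minimum.
Write $g=g_{\mathsf c}(\theta)$ and $g'=g_{\mathsf c}(\theta')$. Since $gg'\geq0$ and $\mu_{\mathsf c}^2\leq1$,
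\[
(1+ag\mu_{\mathsf c}(t))(1+ag'\mu_{\mathsf c}(t))\leq\E_0[(1+ag\sigma_{\mathsf c})(1+ag'\sigma_{\mathsf c})|\cF_t].
\]
By conditional independence, the product of the right-hand sides over all cells is a martingale.
Its initial value is $\prod_{\mathsf c}(1+a^2g_{\mathsf c}(\theta)g_{\mathsf c}(\theta'))\leq\exp(a^2n_{\theta\theta'})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

Let $\Theta:=\mathsf h\mathbb Z^d\cap\rho\mathcal B$, for a mesh $\mathsf h>2\varrho_db$, and let $M:=|\Theta|$.
Let $\widehat\theta$ be the point of $\Theta$ nearest to the output of the algorithm.
By Lemma~\ref{lmm:plant}, $\PP_\theta(\widehat\theta=\theta)\geq\frac12$ for all $\theta\in\Theta$. Therefore
\begin{equation}\label{eq:split}
P_1+P_2\geq\tfrac12,
\end{equation}
where
\[
P_1:=\frac1M\sum_\theta\PP_\theta\big(\cE_\theta(T)\geq\mathsf e\big),\qquad
P_2:=\frac1M\sum_\theta\PP_\theta\big(\widehat\theta=\theta,\ \cE_\theta(T)<\mathsf e\big).
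\]
Both events are $\cF_{T_\theta}$-measurable, so their $\PP_\theta$-probabilities are integrals of $\widetilde\cL_\theta$ under $\PP_0$.
The events $\{\widehat\theta=\theta\}$ are disjoint.
The Cauchy--Schwarz inequality and Lemma~\ref{lmm:lik} thus give
\begin{equation}\label{eq:P2}
P_2^2\leq M^{-1}\e^{20a^2(\mathsf e+1)}.
\end{equation}
In Steps~1--3, we take
\[
\mathsf h=bR^{1/4},\qquad\mathsf e=\frac{d\ln R}{200a^2}.
\]
Then $M\geq c_dR^{3d/4}$ and $\e^{20a^2(\mathsf e+1)}\leq R^{d/8}$.
Hence $P_2\to0$, and $P_1\geq\frac14$ by \eqref{eq:split}.
\\

\noindent\emph{Step~1. Unrefined algorithms, $d\geq1$.}\newline
Given the design, the signs and the past, a new scenario belongs to a cell $\mathsf c\sim\theta$ with probability at most $b$.
Its number of inner samples is fixed beforehand, so $\E_\theta[\cE_\theta(T)]\leq bN'/N_0$.
Markov's inequality gives $\frac14\leq P_1\leq bN'/(N_0\mathsf e)$. By \eqref{eq:scales},
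\[
N'\geq\frac{N_0\mathsf e}{4b}\geq cd\,\eps^{-2-\beta}|\ln\eps|.
\]

\noindent\emph{Step~2. An energy estimate, $d\geq2$.}\newline
For each cell, let
\[
Q_{\mathsf c}:=\frac1M\sum_{\theta\in\Theta:\,\mathsf c\sim\theta}\widetilde\cL_\theta.
\]
We claim that
\begin{equation}\label{eq:energy}
\E_0\Big[\sum_{\mathsf c}Q_{\mathsf c}^2\Big]=\frac1{M^2}\sum_{\theta,\theta'}\E_0[n_{\theta\theta'}\widetilde\cL_\theta\widetilde\cL_{\theta'}]\leq\frac{Cn}R.
\end{equation}
The diagonal terms contribute at most $nR^{d/8}/M\leq C_dnR^{-5d/8}$.
This is at most $n/R$ for small $\eps$, since $d\geq2$.

Let $\theta\neq\theta'$.
Then $n_{\theta\theta'}$ is at most the number of indices $i$ with $|(\theta-\theta')\cdot u_i|\leq b$.
This number is binomial, with parameters $n$ and, say, $p_{\theta\theta'}$.
Conditioning on all the coordinates of $u_i$ but one shows that
\[
p_{\theta\theta'}\leq\min_k\frac{4b}{l_k|\theta_k-\theta_k'|}\leq\frac{8\sqrt d\,b}{\mathsf h}.
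\]
In particular, $a^2np_{\theta\theta'}\leq C_d|\ln\eps|R^{-1/4}\to0$.
By Lemma~\ref{lmm:lik} and the binomial generating function,
\[
\E_0[n_{\theta\theta'}\widetilde\cL_\theta\widetilde\cL_{\theta'}]
\leq\E_0\big[n_{\theta\theta'}\e^{a^2n_{\theta\theta'}}\big]
\leq np_{\theta\theta'}\e^{a^2}\big(1+p_{\theta\theta'}(\e^{a^2}-1)\big)^{n-1}
\leq2np_{\theta\theta'}.
\]
Each of the first two coordinates takes $M_1\geq c\rho/\mathsf h$ values on $\Theta$.
For $1\leq j\leq M_1$, at most $8j$ pairs $(\theta_1',\theta_2')$ lie at sup-distance $j\mathsf h$ from $(\theta_1,\theta_2)$.
For these pairs, $p_{\theta\theta'}\leq8b/(j\mathsf h)$. Hence
\[
\frac1{M^2}\sum_{\theta\neq\theta'}p_{\theta\theta'}
\leq\frac1{M_1^2}\Big(\frac{8\sqrt d\,b}{\mathsf h}+\sum_{j=1}^{M_1}8j\cdot\frac{8b}{j\mathsf h}\Big)
\leq\frac{Cb}{M_1\mathsf h}\leq\frac CR,
\]
as soon as $M_1\geq\sqrt d$.
This proves \eqref{eq:energy}.
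\\

\noindent\emph{Step~3. All algorithms, $d\geq2$.}\newline
By Markov's inequality, the Cauchy--Schwarz inequality, \eqref{eq:budget} and \eqref{eq:energy},
\begin{align*}
\frac14\leq P_1
&\leq\frac1{\mathsf eM}\sum_\theta\E_0[\widetilde\cL_\theta\,\cE_\theta(T)]
=\frac1{\mathsf e}\E_0\Big[\sum_{\mathsf c}\lambda_{\mathsf c}(T)Q_{\mathsf c}\Big]\\
&\leq\frac1{\mathsf e}\E_0\Big[\sum_{\mathsf c}\lambda_{\mathsf c}(T)^2\Big]^{\frac12}\E_0\Big[\sum_{\mathsf c}Q_{\mathsf c}^2\Big]^{\frac12}
\leq\frac1{\mathsf e}\Big(\frac{N'}{N_0}\cdot\frac{Cn}R\Big)^{\frac12}.
\end{align*}
Both $\mathsf e$ and $n$ are of order $d\,a^{-2}|\ln\eps|$. Therefore
\[
N'\geq c\frac{N_0R\,\mathsf e^2}n\geq cd\,(ab)^{-2}R|\ln\eps|\geq cd\,\eps^{-2-\beta+\frac1\kappa}|\ln\eps|.
\]

\noindent\emph{Step~4. All algorithms, $d=1$.}\newline
Now take $\mathsf h=(2\varrho_1+5)b$ and $\mathsf e=a^{-2}$.
Then $M\geq cR$ and $\E_0[\widetilde\cL_\theta^2]\leq\e^{40}$.
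By \eqref{eq:P2}, again $P_2\to0$ and $P_1\geq\frac14$.
Since $u_i\geq\frac14$, no cell is related to two points of $\Theta$.
Thus $\sum_\theta\cE_\theta(T)\leq N'/N_0$, and at most $a^2N'/N_0$ points receive an effort of $\mathsf e$ or more.
By the Cauchy--Schwarz inequality, $P_1^2\leq\e^{40}a^2N'/(N_0M)$. Hence
\[
N'\geq c(ab)^{-2}R\geq c\,\eps^{-2-\beta+\frac1\kappa}.
\]
This completes the proof of (i).
\qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}\label{apx:quad}

We use a two-point argument of the kind introduced for zeroth-order optimization by Polyak and Tsybakov \cite{PT90}.
Let $U$ be uniform on the $2d$ signed coordinate vectors, which also serve as labels.
Let $\Lambda$ now be smooth and supported in $[-1,1]$, with $\Lambda(x)=x$ near $0$.
For $\sigma\in\{-1,1\}$, a small constant $\gamma>0$ and a small $b>0$, set
\[
G_u(x):=G_0(x)+\sigma\gamma b^{1+s}u^{(1)}\Lambda(x/b),
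\]
where $u^{(1)}$ is the first coordinate of $u$. For $|\xi|\leq3$,
\[
F(w,\xi)=\alpha+c_0\xi-c_1\xi^2-\frac{c_1}d|w|^2
+\frac{\sigma\gamma b^{1+s}}{2d}\Big(\Lambda\Big(\frac{\xi+w^{(1)}}b\Big)-\Lambda\Big(\frac{\xi-w^{(1)}}b\Big)\Big).
\]
Assumption~\ref{asp}(\ref{asp:smooth}) holds by scaling.
Since $s\geq1$, for $\gamma$ small enough, the eigenvalues of the Hessian of $\Psi=F(\cdot,q_\star)$ lie in $[-3c_1/d,-c_1/d]$.
By \eqref{eq:Psi}, Assumption~\ref{asp}(\ref{asp:growth}) holds with $\kappa=2$.

We have $q(0)=0$ and $F(w,\xi)\leq\alpha+c_0\xi+Cb^{1+s}$, so $|q_\star|\leq Cb^{1+s}$.
For small $b$, it follows that $\nabla\Psi(0)=(\sigma\gamma b^s/d,0,\dots,0)$.
The lower bound on the Hessian gives $\max\Psi\geq\Psi(0)+cb^{2s}$.
Concavity gives $\Psi(w)\leq\Psi(0)$ whenever $\sigma w^{(1)}\leq0$.
Take $b=C\eps^{1/(2s)}$ with $C$ large.
By \eqref{eq:Psi}, the first coordinate of every $\eps$-optimal hedge then has the sign $\sigma$.

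The algorithm thus finds $\sigma$ with probability at least $\frac58$ in both problems.
By Pinsker's inequality, the Kullback--Leibler divergence between the two laws of its observations is at least $\frac18$.
The two problems have the same law of $(Y,U)$.
Their losses differ by at most $Cb^{1+s}$, and only on a set of scenarios of probability at most $Cb$.
By the chain rule for Gaussian observations, the divergence is at most $CN'b^{2+2s}$.
For an unrefined algorithm, it is at most $CN'b^{3+2s}$.
Hence $N'\geq c\eps^{-1-1/s}$ in general, and $N'\geq c\eps^{-1-3/(2s)}$ without refinement.
\qed

\end{document}
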